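\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\noindent{\LARGE The Sharp Window of Scales for Spectral Clustering\\[3pt] Based on Local PCA}

\bigskip\noindent
Arias-Castro, Lerman and Zhang proposed a spectral algorithm for clustering points sampled near intersecting surfaces. Their guarantee covers two simplified variants, and they left the analysis of the algorithm itself open. We prove the guarantee for the unmodified algorithm, for any number of surfaces and with no regularity assumption on the intersections. The main requirement is that the squared projection scale lie between $1/\log(\eps/r)$ and $\sin^2\theta/\log(1/\eps)$, where $r$ is the PCA radius, $\eps$ the spatial scale and $\theta$ the intersection angle. Both endpoints are sharp, constants included. We also allow the surfaces to be tangent along a set of codimension two, and show that this codimension cannot be lowered.
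\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

In multi-manifold clustering, points are sampled near several smooth surfaces and have to be grouped by surface. When the surfaces intersect, nearby points need not belong to the same cluster. A natural remedy is to estimate tangent subspaces by local principal component analysis (PCA), and to give two points a high affinity only when both their positions and their tangent subspaces are close.

\citet{ALZ}, henceforth ALZ, built a spectral algorithm on this principle. It has three scales: a radius $r$ for PCA, a scale $\eps$ for positions, and a scale $\eta$ for tangent projections. Their main theorem concerns two $C^2$ surfaces that meet at a positive angle along a set of positive reach. It says that two simpler procedures, which extract connected components of a graph, separate the clusters except within distance $O(r)$ of the intersection. The spectral algorithm, which is the one they implemented, is not covered. The obstacle, as they explain, is that the points near the intersection might end up as a separate cluster.

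We settle this question. We prove that the spectral algorithm correctly labels every point farther than $4r$ from the other surfaces when, up to an arbitrarily small relative margin on the right,
\[
\frac{1}{\log(\eps/r)}\ \le\ \eta^2\ \le\ \frac{\sin^2\theta}{\log(1/\eps)} .
\]
The hypotheses on the data are weaker than those of ALZ. The number of surfaces is arbitrary, H\"older continuous tangents suffice, the densities need only be bounded above and below, and the intersections need not have positive reach. A second theorem allows the intersection angle to vanish on a set of capacity zero.

Neither endpoint can be moved outward by a constant factor. Below the window, the spurious cluster that ALZ could not exclude does occur. In particular, their theorem is false for the spectral algorithm if its parameter range is left unchanged. Above the window, the surfaces become glued along their intersection.

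Section~\ref{sec:method} reviews earlier work and recalls the algorithm. Section~\ref{sec:math} states the results, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:disc} discusses what remains open. The proofs are in Section~\ref{sec:proofs}.

\section{The methodology}\label{sec:method}

\subsection{Some precedents}

Local PCA was combined with spectral methods by \citet{Kushnir}, \citet{Goldberg}, \citet{Wang} and \citet{Gong}, without guarantees. \citet{ACL} proved that a higher-order spectral method separates certain intersecting curves. \citet{WSL} analyzed a tangent-based method in a Riemannian ambient space, in which a local dimension test screens the points near the intersection. \citet{DMM} and \citet{Tinarrage} attach a local covariance matrix to each point, for the purposes of hierarchical clustering and homology inference, respectively.

The closest later work is that of \citet{GHL}, sharpened by \citet{ChenLi}. They prove convergence of graph Laplacian eigenvectors on a union of manifolds, possibly of different dimensions, for a graph built from angle-constrained paths. They assume noiseless data, smooth densities, and intersections that are smooth submanifolds with positive angles. Their eigenvector bounds are in integral norms. \citet{GHL} point out that graphs based on local PCA generally violate the connectivity condition that their theory requires. \citet{CLN} analyze a path metric on simplices, also under a positive angle condition. We know of no earlier guarantee for the algorithm below.

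\subsection{The algorithm}

Algorithm~\ref{alg} is Algorithm~4 of ALZ, with the partitioning step of \citet{NJW} written out. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

\begin{algorithm}[htb]
\caption{\quad Spectral clustering based on local PCA \citep{ALZ}}\label{alg}
\smallskip
{\bf Input:} points $x_1,\dots,x_n\in\R^D$; scales $r,\eps,\eta$; dimension $d$; number of clusters $K$.\\[3pt]
{\bf 0:} Scan the data in random order. Keep a point as a center if it is farther than $r$ from all centers kept so far. Call the centers $y_1,\dots,y_{n_0}$.\\
{\bf 1:} Let $C_i$ be the sample covariance of the data within distance $r$ of $y_i$, and $Q_i$ the orthogonal projection onto its $d$ leading eigenvectors.\\
{\bf 2:} Set $W_{ij}=\exp(-|y_i-y_j|^2/\eps^2)\,\exp(-\|Q_i-Q_j\|^2/\eta^2)$.\\
{\bf 3:} Set $Z_{ij}=W_{ij}/\sqrt{D_iD_j}$, where $D_i=\sum_jW_{ij}$. Form the $n_0\times K$ matrix of the $K$ leading eigenvectors of $Z$, scale its rows to unit length, and apply $K$-means to the rows.\\
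{\bf 4:} Give each data point the label of its nearest center.
\smallskip
\end{algorithm}

For the guarantees, $K$-means may be any routine that finds centroids with cost at most a fixed multiple $\Gamma$ of the optimum and assigns each row to a nearest centroid. For the counterexamples it is solved exactly, so that the failures are not due to poor optimization. All proofs remain valid if the diagonal of $W$ is set to zero.

\section{Mathematical Analysis}\label{sec:math}

\subsection{Generative model}

Let $S_1,\dots,S_K\subset\R^D$ be compact, connected, $d$-dimensional $C^1$ submanifolds without boundary. Let $p_k$ be a measurable function on $S_k$, bounded away from $0$ and $\infty$, with $\sum_k\int_{S_k}p_k=1$. Draw independent pairs $(k_i,s_i)$ with $\mathbb P(k_i=k,\ s_i\in E)=\int_{E\cap S_k}p_k$. We observe
\[
x_i=s_i+z_i,\qquad |z_i|\le\tau,
\]
where the noise is otherwise arbitrary. We call the surfaces and the densities \emph{the model}.

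Let $P_k(s)$ be the orthogonal projection onto the tangent subspace of $S_k$ at $s$. We measure smoothness by
\[
\omega(t)=t+\max_k\ \sup\{\|P_k(s)-P_k(s')\|:\ s,s'\in S_k,\ |s-s'|\le t\}.
\]
For $C^2$ surfaces, $\omega(t)$ is of order $t$. The intersection angle $\theta\in[0,\pi/2]$ is defined by
\[
\sin\theta=\min\{\|P_k(s)-P_l(s)\|:\ k\ne l,\ s\in S_k\cap S_l\},
\]
with $\theta=\pi/2$ if the surfaces are disjoint. This involves the \emph{largest} principal angle between tangent subspaces. Thus $\theta>0$ says only that the tangency sets
\[
\cT_k=\{s\in S_k:\ s\in S_l\text{ and }P_k(s)=P_l(s)\text{ for some }l\neq k\},\qquad \cT=\textstyle\bigcup_k\cT_k,
\]
are empty. Finally, let
\[
U_k(t)=\{s\in S_k:\ \dist(s,S_l)\le t\text{ for some }l\ne k\},\qquad \nu(t)=\textstyle\sum_k\vol U_k(t).
\]

\subsection{Performance guarantees}

Throughout, the parameters satisfy
\begin{equation}\label{par}
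\tau\le r\eta/C,\qquad r\le\eps/C,\qquad\omega(\eps)\le\eta/C,\qquad\eta\le1/C .
\end{equation}
For $C^2$ surfaces, these are the conditions in Theorem~1 of ALZ.

\begin{thm}\label{thm:main}
Suppose $\theta>0$ and fix $\gamma>1$. There is a constant $C$, depending only on the model, $\gamma$ and $\Gamma$, with the following property. Assume \eqref{par} and
\begin{equation}\label{window}
\frac1{\log(\eps/r)}\ \le\ \eta^2\ \le\ \frac{\sin^2\theta}{\gamma\log(1/\eps)} .
\end{equation}
Then, with probability at least $1-Cr^{-d}\exp(-nr^d/C)$, the groups returned by Algorithm~\ref{alg} can be numbered so that $x_i$ is in group $k_i$ whenever $s_i\notin U_{k_i}(4r)$. On the same event, $Z$ has exactly $K$ eigenvalues larger than $1-\eps^2/\log(1/\eps)$.
\end{thm}

In the setting of ALZ, $U_k(4r)$ lies within distance $O(r)$ of the intersection by their Lemma~18, so we obtain their conclusion for the spectral algorithm. The exponent in the probability bound improves from $nr^d\eta^2$ to $nr^d$. The last assertion shows that $K$ can be read from the spectrum.

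We turn to tangent surfaces. A compact set $E\subset S_k$ has \emph{capacity zero} if there are functions $\chi\in C^1(S_k)$, each equal to $1$ near $E$, with $\int(\chi^2+|\nabla\chi|^2)$ arbitrarily small. For $d\ge2$, this holds whenever $E$ has finite $(d-2)$-dimensional Hausdorff measure. See \citet[Sec.~4.7.2]{EG} for $d\ge3$; for $d=2$ a logarithmic cutoff suffices.

\begin{thm}\label{thm:tan}
Suppose each $\cT_k$ has capacity zero in $S_k$, and fix $\delta>0$. There is a constant $C$, depending only on the model, $\delta$ and $\Gamma$, with the following property. Assume \eqref{par} and
\begin{equation}\label{window2}
\nu(4r)\le\eps^de^{-1/\eta^2},\qquad\eta^2\le\frac1{C\log(1/\eps)} .
\end{equation}
Then, with probability at least $1-Cr^{-d}\exp(-nr^d/C)$, the groups can be numbered so that $x_i$ is in group $k_i$ whenever $s_i\notin U_{k_i}(4r)$ and $\dist(s_i,\cT)>\delta$.
\end{thm}

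The first condition in \eqref{window2} holds once $r$ is small enough. Indeed, $\cT_k$ has volume zero, and away from it each intersection lies locally in a hypersurface of $S_k$, so $\nu(t)\to0$ as $t\to0$.

\subsection{Sharpness}

Let the scales depend on $n$. We call them \emph{admissible} if $\tau=0$, $\eta\to0$, $nr^d/\log n\to\infty$, and \eqref{par} holds with a constant $C$ that is large enough for the model at hand.

\begin{thm}\label{thm:low}
For every $\gamma>1$ there is a model with the following property. It consists of two smooth closed plane curves with finitely many crossings, $\theta>0$, and constant densities $p_1,p_2$. For any admissible scales with
\[
\eta^2\le\min\Big\{\frac1{\gamma\log(\eps/r)},\ \frac{\sin^2\theta}{\log(1/\eps)}\Big\}
\]
and all large $n$, with probability at least $0.99$ a single group contains every $x_i$ with $s_i\notin U_{k_i}(4r)$. If $\gamma$ exceeds an absolute constant, one can take $p_1=p_2$.
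\end{thm}

When $p_1=p_2$, this model satisfies all the hypotheses of ALZ. The failure then covers the choice $\eta\asymp\eps\asymp r$, which their theorem allows.

\begin{thm}\label{thm:high}
Let $d\ge1$. In each case below there are two smooth $d$-dimensional tori in $\R^{2d+1}$, sampled uniformly, such that for any admissible scales of the stated kind, the fraction of misclustered points exceeds a positive constant with probability tending to one.
\begin{itemize}
\item[(a)] The tori have any prescribed angle $\theta\in(0,\pi/2)$, and for some $\gamma>1$,
\[
\eta^2\ge\max\Big\{\frac1{\log(\eps/r)},\ \frac{\gamma\sin^2\theta}{\log(1/\eps)}\Big\}.
\]
\item[(b)] The tangency set has any prescribed Hausdorff dimension $\sigma\ge0$ with $d-2<\sigma<d$, and $\nu(4r)\le\eps^de^{-1/\eta^2}$.
\end{itemize}
\end{thm}

\section{Examples}\label{sec:ex}

\emph{Choice of scales.} The conditions of Theorems~\ref{thm:main} and~\ref{thm:tan} can be met whenever $\omega(t)^2\log(1/t)\to0$ as $t\to0$, for instance when the tangents are H\"older continuous. One may then fix small $\eps$ and $\eta$, and take $r$ to be a large multiple of $(\log n/n)^{1/d}$. This tolerates noise of order $r$, as in ALZ.

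\emph{A choice that does not depend on the model.} Take
\[
r=(\log^2n/n)^{1/d},\qquad\eps=\eta^2=(\log n)^{-1/2},
\]
and suppose $\tau=o(r\eta)$. For $C^2$ surfaces and large $n$, Theorem~\ref{thm:main} applies whenever $\theta>0$. Condition \eqref{window2} holds as well whenever $\nu(t)=O(t^b)$ for some $b>0$.

\emph{Irregular intersections.} Let two surfaces in $\R^4$ be given locally by $(u,v,0,0)$ and $(u,v,u,h(v))$, where $h$ is smooth and vanishes exactly on a Cantor set. Their intersection has reach zero and is not a manifold. Their tangent planes differ everywhere, so Theorem~\ref{thm:main} allows this configuration.

\emph{Tangencies.} Theorem~\ref{thm:tan} covers two touching spheres of dimension $d\ge2$. It also covers surfaces that meet locally like a saddle and its tangent plane, where the angle tends to zero along the intersection curves.

\section{Discussion}\label{sec:disc}

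The two endpoints of \eqref{window} have different origins. In a ball of radius $\eps$, a fraction $O(r/\eps)$ of the centers see more than one surface, and their projections are unreliable. The angular factor in $W$ is never below $e^{-1/\eta^2}$. The left inequality says that $e^{-1/\eta^2}\ge r/\eps$, which ties these centers to the rest of the graph whatever their projections are. On the other side, cutting the graph between two surfaces costs about $\eps e^{-\sin^2\theta/\eta^2}$, while the spectral gap of a single surface is about $\eps^2$. The right inequality makes the former the smaller of the two.

The window is nonempty only when $r\le\eps^{1+\gamma/\sin^2\theta}$. This suggests taking $\eps$ much larger than in the experiments of ALZ, where it is of order $r$. We have not tested this numerically. Our counterexamples are asymptotic and do not conflict with those experiments.

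The endpoints are sharp over the class of models, and a particular model may tolerate a wider range. The counterexample at the left endpoint uses curves, and under uniform sampling it locates that endpoint only up to a constant factor. We do not claim that the width $4r$ is optimal among all algorithms.

\section{Proofs}\label{sec:proofs}

We write $a\lesssim b$ or $a=O(b)$ when $a$ is at most a constant times $b$. The constant may depend on the model and on numbers declared fixed, but not on $n,r,\eps,\eta,\tau$ or $C$. The constant $C$ in \eqref{par} is always taken large, so that $\tau/r$, $r/\eps$, $\eps/\eta$ and $\eta$ are as small as needed. The distance to the empty set is infinite. We put
\[
m=(\eps/r)^d,\qquad q=e^{-1/\eta^2},\qquad\varrho=\max_k\sup_{x\in\R^D}\ \eps^{-d}\vol\big(U_k(4r)\cap B(x,2\eps)\big).
\]

Number the data so that the centers come first, that is, $y_i=x_i$ for $i\in V:=\{1,\dots,n_0\}$. Define
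\[
G_k=\{i\in V:\ k_i=k,\ s_i\notin U_k(2r)\},\qquad G=\textstyle\bigcup_kG_k,\qquad M=V\setminus G .
\]
We call the centers in $G$ \emph{pure} and those in $M$ \emph{mixed}. Every data point is within $r$ of a center and $r+2\tau<2r$. Hence
\begin{equation}\label{nearest}
\text{if }s_j\notin U_{k_j}(4r),\text{ then the center nearest to }x_j\text{ belongs to }G_{k_j}.
\end{equation}

Several of our tools are borrowed. Interpolating functions from a graph to a manifold follows \citet{BIK}. The use of nearly orthogonal rows goes back to \citet{NJW}. That sets of capacity zero do not affect the spectrum is a classical principle \citep{RT}. Small, weakly attached sets are known to mislead spectral clustering on networks \citep{ZR}. Uniform eigenvector bounds for independent samples from one smooth manifold were obtained by \citet{CGL}. Here the centers are dependent and the weights irregular, and we use the iteration of \citet{DG} instead.

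\subsection{Preliminaries}

\subsubsection{Surfaces and their intersections}

At small scales, a compact $C^1$ submanifold is a graph of uniformly small slope over each tangent subspace. For small $t$ and $s\in S_k$, this gives three facts. The volume of $S_k\cap B(s,t)$ is within a factor $2$ of that of a $d$-ball of radius $t$. Two points of $S_k$ at distance $t$ are joined in $S_k$ by a path of length at most $2t$. And $\dist(s+te,S_k)\le t/10$ for every unit tangent vector $e$ at $s$. Subdividing paths shows that $\omega(at)\lesssim\omega(t)$ for fixed $a$.

\begin{lem}\label{lem:slab}
Suppose $\theta>0$. For small $t\le t'$, any $x\in\R^D$ and any Lipschitz function $v$ on $S_k$,
\[
\vol\big(U_k(t)\cap B(x,t')\big)\lesssim t\,(t')^{d-1},\qquad\int_{U_k(t)}v^2\lesssim t\int_{S_k}(v^2+|\nabla v|^2).
\]
In particular, $\varrho\lesssim r/\eps$.
\end{lem}

\begin{proof}
Fix $l\ne k$ and $p\in S_k\cap S_l$. The two tangent subspaces at $p$ differ. So there is a $C^1$ function $F$, defined near $p$ in $\R^D$, that vanishes on $S_l$ and whose differential at $p$ is nonzero along $S_k$. It is the first coordinate of a bi-Lipschitz $C^1$ chart from a neighborhood of $p$ in $S_k$ onto a cube. If the neighborhood is small enough, $|F|\lesssim\dist(\cdot,S_l)$ on it.

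Finitely many such charts cover $S_k\cap S_l$. For small $t$ they also cover $\{s\in S_k:\dist(s,S_l)\le t\}$, and in each chart this set lies in a slab of width $O(t)$. This proves the first bound. For the second, apply the one-dimensional inequality $\sup v^2\lesssim\int(v^2+v'^2)$ on each segment of the cube in the first coordinate direction, and integrate over the slab.
\end{proof}

\subsubsection{Sampling and local PCA}

\begin{lem}\label{lem:event}
There are a constant $c_0>0$ and an event $\Omega$ of probability at least $1-Cr^{-d}e^{-nr^d/C}$ on which the following holds. For each $k$ and $s\in S_k$, the ball $B(s,r/20)$ contains at least $c_0nr^d$ points $s_j$ with $k_j=k$. Every ball of radius $2r$ contains at most $nr^d/c_0$ points $s_j$.
\end{lem}

\begin{proof}
Take an $(r/40)$-net of each $S_k$ with $O(r^{-d})$ points. At each net point, consider the number of $s_j$ with $k_j=k$ within $r/40$, and the number of all $s_j$ within $5r$. These are binomial with means of order $nr^d$. Apply Chernoff's inequality and the union bound.
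\end{proof}

From now on we assume that $\Omega$ holds. The next lemma is a standard type of tangent estimate; compare \citet{AL}.

\begin{lem}\label{lem:pca}
For $i\in G_k$, we have $\|Q_i-P_k(s_i)\|\le\eta$.
\end{lem}

\begin{proof}
Let $P=P_k(s_i)$ and $\zeta=\omega(4r)+\tau/r\le2\eta/C$. If $|x_j-y_i|\le r$, then $s_j\in S_k\cap B(s_i,2r)$. Integrating along a path of length at most $4r$ gives $|(I-P)(x_j-s_i)|\lesssim\zeta r$. Therefore $\|C_i-PC_iP\|\lesssim\zeta r^2$.

Let $e$ be a unit tangent vector at $s_i$, and choose $s^\pm\in S_k$ within $r/20$ of $s_i\pm re/2$. The points $x_j$ with $s_j\in B(s^\pm,r/20)$ are within $r$ of $y_i$. By Lemma~\ref{lem:event}, each of these two sets makes up a fraction at least $c_0^2$ of the neighborhood. Their coordinates along $e$ are at least $r/2$ apart, so $e^\top C_ie\gtrsim r^2$. Thus $PC_iP$ has $d$ eigenvalues of order $r^2$ and the others vanish. The $\sin\Theta$ theorem of \citet{DK} gives $\|Q_i-P\|\lesssim\zeta$.
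\end{proof}

\subsubsection{The graph on the centers}

Define
\[
w_{ij}=W_{ij}/m,\qquad\pi_i=\textstyle\sum_jw_{ij},\qquad\rho_{ij}=m^{-1}\exp\big(-|y_i-y_j|^2/(2\eps^2)\big).
\]
We often use the bounds
\begin{equation}\label{tail}
w_{ij}\le e^{-|y_i-y_j|^2/(2\eps^2)}\rho_{ij},\qquad w_{ij}\,|y_i-y_j|^2\le\eps^2\rho_{ij}.
\end{equation}
For $u,v\in\R^V$, let
\[
\langle u,v\rangle=r^d\sum_i\pi_iu_iv_i,\qquad(\Delta u)_i=\frac1{\eps^2}\sum_jw_{ij}(u_i-u_j),
\]
\[
\cE(u,v)=r^d\sum_iv_i(\Delta u)_i=\frac{r^d}{2\eps^2}\sum_{i,j}w_{ij}(u_i-u_j)(v_i-v_j).
\]
Write $\cE(u)=\cE(u,u)$, $\|u\|_\pi^2=\langle u,u\rangle$, $\|u\|_*^2=\|u\|_\pi^2+\cE(u)$ and $\pi(E)=\|\1_E\|_\pi^2$.

Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of the problem $(\Delta f)_i=\lambda\pi_if_i$, with eigenvectors $f^1,f^2,\dots$ orthonormal for $\langle\cdot,\cdot\rangle$. The matrix $Z$ has eigenvalues $1-\eps^2\lambda_a$ and eigenvectors $(\sqrt{\pi_i}f_i^a)_i$. Hence the rows passed to $K$-means are
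\[
R_i=F_i/|F_i|,\qquad F_i=(f_i^1,\dots,f_i^K).
\]
Here $F_i\neq0$ because $f^1$ is constant.

In Lemmas~\ref{lem:count}--\ref{lem:mixed}, the implied constants depend only on $d,D,K$ and, where it appears, $A$. The model affects only how large $C$ must be. This will matter for Theorem~\ref{thm:high}. We assume that $\varrho$ is below a small constant depending on $d$, which is the case in every application.

\begin{lem}\label{lem:count}
Any ball of radius $\eps$ contains $s_i$ for $O(m)$ centers and for $O(\varrho m)$ mixed centers. If it is centered on $S_k$, it contains $s_i$ for $\gtrsim m$ centers in $G_k$. Consequently:
\begin{itemize}
\item[(a)] $\sum_j\rho_{ij}\lesssim1$, $\ \sum_{j\in M}\rho_{ij}\lesssim\varrho\ $ and $\ \sum_{j\in G}w_{ij}\gtrsim q$, for all $i\in V$;
\item[(b)] $w_{ij}\gtrsim1/m$ for distinct $i,j\in G_k$ with $|s_i-s_j|\le4\eps$, and $\pi_i\asymp1$ for $i\in G$;
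\item[(c)] $r^d|G_k|\asymp\vol S_k$ and $r^d|M|\lesssim\varrho\sum_k\vol S_k$.
\end{itemize}
\end{lem}

\begin{proof}
The sets $S_{k_i}\cap B(s_i,r/3)$, $i\in V$, are disjoint and have volume of order $r^d$. For mixed $i$, such a set lies in $U_{k_i}(4r)$. This gives the upper bounds. For $x\in S_k$, the set $S_k\cap B(x,\eps/2)\setminus U_k(4r)$ has volume $\gtrsim\eps^d$. Each of its points is within $r/20+r+2\tau<2r$ of some $s_i$ with $i\in V$, and then $i\in G_k$. This gives the lower bound.

The first two bounds in (a) follow by summing over a grid of cubes of diameter $\eps$. The third uses $\|Q_i-Q_j\|\le1$. In (b), Lemma~\ref{lem:pca} gives $\|Q_i-Q_j\|\le2\eta+\omega(4\eps)\le3\eta$. For (c), integrate the counts over the center of the ball, ranging over $S_k$.
\end{proof}

\subsubsection{Functions on the graph}

For $x\in S_k$, let $J_k(x)=\{i\in G_k:|s_i-x|<2\eps\}$. Let $a_i(x)$, $i\in G_k$, be weights proportional to $(2-|s_i-x|/\eps)_+$ that sum to one. To $u\in\R^V$ we associate the Lipschitz function $\bar u_k=\sum_{i\in G_k}a_iu_i$ on $S_k$.

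\begin{lem}\label{lem:interp}
We have $\int_{S_k}\bar u_k^2\lesssim\|u\|_\pi^2$ and
\begin{equation}\label{int1}
\int_{S_k}\Big(|\nabla\bar u_k(x)|^2+\frac1{m\eps^2}\sum_{i\in J_k(x)}(u_i-\bar u_k(x))^2\Big)dx\lesssim\cE(u).
\end{equation}
For every $E\subset G_k$,
\begin{equation}\label{int2}
\|u\1_E\|_\pi^2\lesssim\eps^2\cE(u)+\int_{S_k}\frac{|E\cap J_k(x)|}m\,\bar u_k(x)^2\,dx .
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:count}, $|J_k(x)|\asymp m$, $a_i\lesssim1/m$ and $|\nabla a_i|\lesssim1/(m\eps)$. Each $i\in G_k$ belongs to $J_k(x)$ for a set of $x$ of volume $\asymp\eps^d=mr^d$. The first claim then follows from Jensen's inequality.

Almost everywhere, $\nabla\bar u_k=\sum_{i\in J_k(x)}(u_i-\bar u_k)\nabla a_i$. So the integrand in \eqref{int1} is
\[
\lesssim\frac1{m^2\eps^2}\sum_{i,j\in J_k(x)}(u_i-u_j)^2\lesssim\frac1{m\eps^2}\sum_{i,j\in J_k(x)}w_{ij}(u_i-u_j)^2,
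\]
and integration gives \eqref{int1}. Finally, $\|u\1_E\|_\pi^2\lesssim\int m^{-1}\sum_{i\in E\cap J_k(x)}u_i^2\,dx$. Inserting $u_i^2\le2(u_i-\bar u_k)^2+2\bar u_k^2$ gives \eqref{int2}.
\end{proof}

The next lemma is where the left endpoint of the window enters. It uses no information on the projections at mixed centers.

\begin{lem}\label{lem:mixed}
Suppose $\varrho\le Aq$ for a fixed $A$. For all $u\in\R^V$,
\begin{equation}\label{mix1}
r^d\sum_{i,j}\rho_{ij}|u_iu_j|\lesssim\|u\|_\pi^2,\qquad\max_i\sum_j\rho_{ij}|u_j|\lesssim\eps^{-d/2}\|u\|_\pi,
\end{equation}
\begin{equation}\label{mix2}
\|u\1_M\|_\pi^2\lesssim\eps^2\cE(u)+q\|u\1_G\|_\pi^2 .
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:count}, $\pi_j\gtrsim1$ on $G$ and $\pi_j\gtrsim q$ on $M$. Thus $\sum_j\rho_{ij}/\pi_j\lesssim1+\varrho/q\lesssim1$ for every $i$. The first bound in \eqref{mix1} now follows from $2|u_iu_j|\le(\pi_i/\pi_j)u_i^2+(\pi_j/\pi_i)u_j^2$. The second follows from the Cauchy--Schwarz inequality, since $\sum_j\rho_{ij}^2/\pi_j\lesssim1/m$.

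For $j\in M$ we have $\sum_{i\in M}w_{ij}\lesssim q\lesssim\sum_{i\in G}w_{ij}$. Hence
\[
\pi_ju_j^2\lesssim\sum_{i\in G}w_{ij}u_j^2\lesssim\sum_{i\in G}w_{ij}\big((u_i-u_j)^2+u_i^2\big).
\]
Summing over $j\in M$ and using $\sum_{j\in M}w_{ij}\lesssim q$ gives \eqref{mix2}.
\end{proof}

\begin{lem}\label{lem:sob}
Suppose $\varrho\le Aq$ and $q\le\eps$. Let $c_k(u)$ be the mean of $\bar u_k$ over $S_k$, and let $\alpha=1/(d+1)$. Then
\[
\|(u-c_k(u))\1_{G_k}\|_\pi^2\lesssim\cE(u),\qquad\|u\|_\pi^2\lesssim\big(\pi(\supp u)^\alpha+\eps\big)\|u\|_*^2 .
\]
\end{lem}

\begin{proof}
For the first bound, apply \eqref{int2} to $u-c_k(u)$, then the Poincar\'e inequality on the connected manifold $S_k$, and then \eqref{int1}.

For the second, take $E=G_k\cap\supp u$ in \eqref{int2}. The function $|E\cap J_k(x)|/m$ is $O(1)$ and has integral $O(\pi(E))$. By H\"older's inequality and the Sobolev embedding $H^1(S_k)\subset L^{2(d+1)/d}(S_k)$, the integral in \eqref{int2} is $\lesssim\pi(E)^\alpha\|u\|_*^2$. Sum over $k$ and add \eqref{mix2}.
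\end{proof}

We will also use the \emph{harmonic extension} of a function given on $G$, meaning the extension $g$ with $\Delta g=0$ on $M$. Every mixed center has positive weight to $G$, so this extension exists, is unique, and obeys the maximum principle.

\subsection{Performance guarantees for Algorithm~\ref{alg}}

For $i\in G_k$, let $\ell_i=\sum_{j\notin G_k}w_{ij}$ be the weight leaving $G_k$ from $i$. For $i\in M$, put $\ell_i=0$. Fix $A,\delta>0$ and $\beta\in(0,1/2]$. In the next two lemmas we assume
\begin{equation}\label{H1}
\varrho\le Aq,\qquad q\le\eps .
\end{equation}
We also assume that there is a set $G'\subset G$, containing all $i\in G$ with $\dist(y_i,\cT)\ge\delta/4$, such that
\begin{equation}\label{H2}
\max_{i\in G'}\ell_i\le\eps,\qquad\frac{r^d}{\eps^2}\sum_{i\in G'}\ell_iu_i^2\le\eps^\beta\|u\|_*^2\quad\text{for all }u\in\R^V .
\end{equation}
These assumptions are verified in Sections~\ref{sec:pf1} and~\ref{sec:pf2}.

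\subsubsection{A uniform bound}

\begin{lem}\label{lem:dg}
Fix $t\in(0,1]$ and $A'>0$. There is $\xi_0>0$ such that the following holds for $C$ large. If $\|h\|_\pi\le\xi_0$ and
\begin{equation}\label{sub}
|(\Delta h)_i|\le A'\big(\pi_i(|h_i|+1)+\eps^{-2}\ell_i\big)\quad\text{for all }i\in V,
\end{equation}
then $|h_i|\le2t$ for all $i\in G$ with $\dist(y_i,\cT)\ge3\delta/4$.
\end{lem}

\begin{proof}
We may assume $\xi_0\le1$, and by symmetry it suffices to bound $h$ from above. For integers $a\ge0$, define
\[
u^a=\big(h-t(1-2^{-a})\big)_+,\qquad\delta_a=\delta/2-2^{-a-2}\delta,\qquad V_a=\{i:\dist(y_i,\cT)\ge\delta_a\}.
\]
Let $\phi_i^a\in[0,1]$ be an $O(2^a)$-Lipschitz function of $y_i$ that equals $1$ on $V_{a+1}$ and vanishes when $\dist(y_i,\cT)\le(\delta_a+\delta_{a+1})/2$. If $\cT$ is empty, $\phi^a\equiv1$. Put
\[
v^a=\phi^au^{a+1},\qquad X_a=\|u^a\1_{V_a}\|_\pi^2,\qquad Y_a=\|v^a\|_*^2,\qquad Y_{-1}=1 .
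\]
We only consider $a\le a_*:=\lfloor(\beta/8)\log_2(1/\eps)\rfloor$.

\emph{Energy estimate.} Write $u=u^{a+1}$ and $\phi=\phi^a$. For all $i,j$,
\[
(h_i-h_j)(\phi_i^2u_i-\phi_j^2u_j)\ge(u_i-u_j)(\phi_i^2u_i-\phi_j^2u_j)=(\phi_iu_i-\phi_ju_j)^2-u_iu_j(\phi_i-\phi_j)^2 .
\]
Therefore
\begin{equation}\label{cacc}
\cE(v^a)\le r^d\sum_i\phi_i^2u_i(\Delta h)_i+\frac{r^d}{2\eps^2}\sum_{i,j}w_{ij}u_iu_j(\phi_i-\phi_j)^2 .
\end{equation}
In the second sum, pairs inside $V_a$ contribute $O(4^aX_a)$, by \eqref{tail} and \eqref{mix1}. Any other pair with $\phi_i\ne\phi_j$ has $|y_i-y_j|\ge2^{-a-4}\delta\ge\sqrt\eps$. By the same two bounds, such pairs contribute $O(\eps^{-2}e^{-1/(2\eps)})$, which is at most $\eps^{d+2}$.

For the first sum we use \eqref{sub}. The support of $v^a$ lies in $V_a$, and on it $u^a\ge2^{-a-1}t$ and $0<h\le u^a+t$. So the term $\pi_i(|h_i|+1)$ contributes $O(2^aX_a)$, and also
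\begin{equation}\label{support}
\pi(\supp v^a)\lesssim4^aX_a .
\end{equation}
Next, $\phi^2u\le v^a\le(v^a)^2+\1_{\{v^a>0\}}$. For $a\ge1$ we have $v^{a-1}=u^a$ on $V_a$, so $\1_{\{v^a>0\}}\lesssim4^a(v^{a-1})^2$. For $a=0$ we bound the indicator by the constant function $1$. Since $V_a\cap G\subset G'$, \eqref{H2} shows that the term $\eps^{-2}\ell_i$ contributes $O(\eps^\beta Y_a+4^a\eps^\beta Y_{a-1})$.

We add $\|v^a\|_\pi^2\le X_a$ to \eqref{cacc} and absorb $\eps^\beta Y_a$ on the left. This gives
\[
Y_a\lesssim4^aX_a+4^a\eps^\beta Y_{a-1}+\eps^{d+2}.
\]
By Lemma~\ref{lem:sob} and \eqref{support},
\[
X_{a+1}\le\|v^a\|_\pi^2\lesssim\big((4^aX_a)^\alpha+\eps\big)Y_a .
\]

\emph{Iteration.} With $E_a=X_a+Y_a$, there is thus a constant $c_1$ such that
\[
E_0\le c_1(\xi_0^2+\eps^\beta),\qquad E_a\le c_116^a(E_{a-1}^\alpha+\eps^\beta)E_{a-1}+c_1\eps^{d+2}\quad(1\le a\le a_*).
\]
Let $\Lambda=2^{8(d+1)/\beta}$. Then $\Lambda^\alpha\ge16$, $16^{a_*}\le\eps^{-\beta/2}$ and $\eps^{d+1}\le\Lambda^{-a_*}\le\Lambda\eps^{d+1}$. Fix $e_0>0$ with $16c_1e_0^\alpha\le1/(3\Lambda)$. Take $\xi_0$ and $\eps$ so small that $E_0\le e_0$, $c_1\eps^{\beta/2}\le1/(3\Lambda)$ and $c_1\eps\le e_0/3$. If $E_{a-1}\le e_0\Lambda^{-(a-1)}$, each of the three terms in the recursion is at most $e_0\Lambda^{-a}/3$. By induction, $X_{a_*}\le e_0\Lambda^{-a_*}\lesssim\eps^{d+1}$.

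\emph{Pointwise bound.} Let $i\in G$ with $\dist(y_i,\cT)\ge3\delta/4$ and $h_i>0$. Using $h\le t+u^{a_*}$, \eqref{sub} and \eqref{H2}, we get
\[
\pi_ih_i=\sum_jw_{ij}h_j+\eps^2(\Delta h)_i\le\pi_it+\sum_jw_{ij}u_j^{a_*}+O(\eps^2h_i+\eps).
\]
By \eqref{mix1}, the indices $j\in V_{a_*}$ contribute $O(\eps^{-d/2}X_{a_*}^{1/2})=O(\sqrt\eps)$ to the last sum. The others have $|y_i-y_j|\ge\delta/4$, and contribute $O(\sqrt\eps)$ by \eqref{tail} and \eqref{mix1}. As $\pi_i\asymp1$, we conclude that $h_i\le2t$.
\end{proof}

\subsubsection{From eigenvectors to clusters}

\begin{lem}\label{lem:clusters}
There is $\xi>0$, depending only on the model and on $A,\delta,\beta,\Gamma$, such that the following holds for $C$ large. If $\lambda_K\le\xi^2$, the groups can be numbered so that every $i\in G_k$ with $\dist(y_i,\cT)\ge3\delta/4$ is in group $k$.
\end{lem}

\begin{proof}
Implied constants here do not depend on $\xi$, and we may assume $\eps\le\xi^2\le1$. For $a\le K$, let $c_k^a=c_k(f^a)$, which is $O(1)$ by Lemma~\ref{lem:interp}. Let $g^a$ be the harmonic extension of the function equal to $c_k^a$ on $G_k$, and let $h^a=f^a-g^a$. Then $g^a=O(1)$. Lemma~\ref{lem:sob}, \eqref{mix2} and the bound $\pi(M)\lesssim q$ give
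\begin{equation}\label{L2}
\Big\|f^a-\sum_kc_k^a\1_{G_k}\Big\|_\pi\lesssim\xi,\qquad\|h^a\|_\pi\lesssim\xi .
\end{equation}
Moreover $|(\Delta g^a)_i|\lesssim\eps^{-2}\ell_i$ for all $i$, and $(\Delta f^a)_i=\lambda_a\pi_i(h_i^a+g_i^a)$. So $h^a$ satisfies \eqref{sub} with some $A'=O(1)$.

Let $H$ be the $K\times K$ matrix with entries $H_{ka}=\pi(G_k)^{1/2}c_k^a$. By \eqref{L2} and orthonormality, $H^\top H=I+O(\xi)$, and hence $HH^\top=I+O(\xi)$. For small $\xi$, the vectors $c_k=(c_k^a)_{a\le K}$ therefore have norms $\gtrsim1$, and the unit vectors $e_k=c_k/|c_k|$ are at mutual distance at least $1$. For $i\in G_k$,
\begin{equation}\label{row}
|R_i-e_k|\le2|F_i-c_k|/|c_k|\lesssim\max_a|h_i^a| .
\end{equation}

Normalize the $K$-means cost by the factor $r^d$. By \eqref{L2} and \eqref{row}, the centroids $e_1,\dots,e_K$ have cost $\lesssim\xi^2+r^d|M|\lesssim\xi^2$. So the set $\mathcal C$ of computed centroids also has cost $O(\xi^2)$. Summing the inequality
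\[
\dist(e_k,\mathcal C)^2\le2\dist(R_i,\mathcal C)^2+2|R_i-e_k|^2
\]
over $i\in G_k$ gives $\dist(e_k,\mathcal C)\lesssim\xi$. For small $\xi$, each $e_k$ thus has its own centroid within $1/8$, which we number $k$. Any row within $1/8$ of $e_k$ is assigned to it.

Finally, fix $t$ so small that $\max_a|h_i^a|\le2t$ implies $|R_i-e_k|\le1/8$ in \eqref{row}. Take $\xi$ so small that \eqref{L2} gives $\|h^a\|_\pi\le\xi_0$, and apply Lemma~\ref{lem:dg}.
\end{proof}

\subsubsection{Positive angle: proof of Theorem~\ref{thm:main}}\label{sec:pf1}

Here $\cT$ is empty, so we take $\delta=1$ and $G'=G$. Condition \eqref{window} says that $r/\eps\le q$ and $q^{\sin^2\theta}\le\eps^\gamma$. Together with Lemma~\ref{lem:slab}, this gives \eqref{H1}.

Fix $\beta\in(0,1/2]$ with $1+3\beta<\gamma$, and let $i\in G_k$. By \eqref{tail}, the centers $j$ with $|s_i-s_j|>\eps^{1-\beta}$ contribute at most $\eps^3$ to $\ell_i$. A closer center $j\notin G_k$ can exist only if $s_i\in U_k(2\eps^{1-\beta})$. Among these closer centers, the mixed ones contribute $\lesssim\varrho\lesssim\eps^\gamma$. For a pure one, $j\in G_l$ with $l\ne k$, compactness and Lemma~\ref{lem:pca} give $\|Q_i-Q_j\|\ge\sin\theta-o(1)$ as $C\to\infty$, uniformly in $i$ and $j$. Hence $w_{ij}\le\eps^{1+3\beta}\rho_{ij}$. Altogether,
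\[
\ell_i\lesssim\eps^{1+3\beta}\1_{\{s_i\in U_k(2\eps^{1-\beta})\}}+\eps^3 .
\]
Let $E=\{i\in G_k:s_i\in U_k(2\eps^{1-\beta})\}$. By Lemmas~\ref{lem:interp} and~\ref{lem:slab},
\[
\|u\1_E\|_\pi^2\lesssim\eps^2\cE(u)+\int_{U_k(4\eps^{1-\beta})}\bar u_k^2\lesssim\eps^{1-\beta}\|u\|_*^2 .
\]
It follows that $r^d\eps^{-2}\sum_i\ell_iu_i^2\lesssim\eps^{2\beta}\|u\|_*^2$, and \eqref{H2} holds.

The functions $\1_{G_k}$ have disjoint supports and norms of order $1$. By \eqref{H2} with $u\equiv1$,
\[
\cE(\1_{G_k})=r^d\eps^{-2}\sum_{i\in G_k}\ell_i\lesssim\eps^\beta .
\]
The min--max principle gives $\lambda_K\lesssim\eps^\beta$. Lemma~\ref{lem:clusters} and \eqref{nearest} now prove the first assertion.

If $c_k(u)=0$ for all $k$, then $\|u\|_\pi^2\lesssim\cE(u)$ by Lemma~\ref{lem:sob} and \eqref{mix2}. These are $K$ linear conditions on $u$, so $\lambda_{K+1}\gtrsim1$. Thus $\lambda_K<1/\log(1/\eps)<\lambda_{K+1}$, which is the second assertion.\qed

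\subsubsection{Tangencies: proof of Theorem~\ref{thm:tan}}\label{sec:pf2}

By \eqref{window2}, $\varrho\le q\le\eps^C$, so \eqref{H1} holds with $A=1$. Take $\xi$ from Lemma~\ref{lem:clusters} with $\beta=1/2$, and let $\zeta>0$ be small. Choose $\chi_k\in C^1(S_k)$ and $\delta'\in(0,\delta/8]$ such that $\int(\chi_k^2+|\nabla\chi_k|^2)\le\zeta^2$ and $\chi_k=1$ within distance $\delta'$ of $\cT_k$. Below, implied constants do not depend on these choices, and $o(1)$ refers to $C\to\infty$ with the choices fixed. Let
\[
G'=\textstyle\bigcup_k\{i\in G_k:\dist(s_i,\cT_k)\ge\delta'\}.
\]

By compactness, there is $b>0$ such that $|s-s'|+\|P_k(s)-P_l(s')\|\ge2b$ whenever $k\ne l$, $s\in S_k$, $s'\in S_l$ and $\dist(s,\cT_k)\ge\delta'$. For $i\in G'\cap G_k$ and $j\in G_l$, it follows that $|y_i-y_j|\ge b/2$ or $\|Q_i-Q_j\|\ge b/2$. In both cases $w_{ij}\le\eps^4\rho_{ij}$ for $C$ large. The mixed centers contribute $O(q)$ to $\ell_i$. Hence $\ell_i\lesssim\eps^4$ on $G'$, which gives \eqref{H2}.

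Define $u_i^k=(1-\chi_k(s_i))\1_{G_k}(i)$. These $K$ functions have disjoint supports contained in $G'$. Pairs with exactly one index in $G_k$ therefore contribute $o(1)$ to $\cE(u^k)$. For $s,s'\in S_k$ close enough,
\[
|\chi_k(s)-\chi_k(s')|\le2(|\nabla\chi_k(s)|+\zeta)\,|s-s'| .
\]
Also $|s_i-s_j|\le2|y_i-y_j|$ for all centers. With \eqref{tail}, this gives
\[
\cE(u^k)\lesssim r^d\sum_{i\in G_k}(|\nabla\chi_k(s_i)|+\zeta)^2+o(1).
\]
The balls $B(s_i,r/3)$ are disjoint, so $r^d\sum_{i\in G_k}\Phi(s_i)\lesssim\int_{S_k}\Phi+o(1)$ for any fixed continuous $\Phi\ge0$. We obtain $\cE(u^k)\lesssim\zeta^2+o(1)$ and $\|u^k-\1_{G_k}\|_\pi^2\lesssim\zeta^2+o(1)$. By the min--max principle, $\lambda_K\le\xi^2$ when $\zeta$ is small and $C$ is large. Lemma~\ref{lem:clusters} and \eqref{nearest} complete the proof.\qed

\subsection{Failure outside the window}

In this section $K=2$, $\tau=0$, and limits are taken as $n\to\infty$. The event $\Omega$ has probability tending to one. We take $f^1>0$, and write $f=f^2$, $\lambda=\lambda_2$ and
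\[
\kappa=\exp\big(-(\sin\theta+5\eta)^2/\eta^2\big).
\]

\begin{lem}\label{lem:glue}
Let $x\in S_1$ and $x'\in S_2$ satisfy $|x-x'|\lesssim\eps$ and $\|P_1(x)-P_2(x')\|\le\sin\theta+\eta$. Then
\[
(\bar u_1(x)-\bar u_2(x'))^2\lesssim\frac1{m\kappa}\sum_{i\in J_1(x)}\sum_{j\in J_2(x')}w_{ij}(u_i-u_j)^2 .
\]
\end{lem}

\begin{proof}
For such $i,j$, Lemma~\ref{lem:pca} gives $\|Q_i-Q_j\|\le\sin\theta+5\eta$, so $w_{ij}\gtrsim\kappa/m$. Apply Jensen's inequality with the weights $a_i(x)a_j(x')\lesssim m^{-2}$.
\end{proof}

\subsubsection{A spurious cluster: proof of Theorem~\ref{thm:low}}

\emph{Step 1: two lines.} Let $L_1,L_2\subset\R^2$ be lines through the origin at angle $\varphi$, with orthogonal projections $\Pi_1,\Pi_2$. Give them densities $1$ and $\varpi$. For $z\in L_1\cup L_2$, let $\Sigma(z)$ be the covariance of the normalized restriction of this measure to $B(z,1)$. Let $Q(z)$ be the projection onto its top eigenvector. The function $\Sigma$ is continuous and even, and equals $\Pi_k/3$ far out on $L_k$. If $z\in L_1$ is at distance $\sqrt{1-t^2}$ from $L_2$, the law of total covariance gives
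\begin{equation}\label{cov}
\Sigma(z)=\frac\vartheta3\Pi_1+\frac{(1-\vartheta)t^2}3\Pi_2+\vartheta(1-\vartheta)(1-t^2)(I-\Pi_2),\qquad\vartheta=\frac1{1+\varpi t}.
\end{equation}

For $z_0\in L_1$, let $L'=\{z\in L_1\cup L_2:|z-z_0|\ge1,\ |z+z_0|\ge1\}$. We claim that $\varphi,\varpi,z_0$ can be chosen so that $|z_0|>1/2$, the top eigenvalue of $\Sigma$ is simple on $L'\cup\{\pm z_0\}$, and
\begin{equation}\label{isolated}
\min_{z\in L'}\|Q(z)-Q(z_0)\|^2>1/\gamma .
\end{equation}

For general $\gamma>1$, take $\varphi$ small, let $z_0$ correspond to $t=1/\varpi$, and let $\varpi\to\infty$. Then $|z_0|\to1/\sin\varphi$ and $\Sigma(z_0)\to\Pi_1/6+(I-\Pi_2)/4$. The top eigenprojection of this limit is $I-\Pi_2+O(\varphi)$. If $z\in L_1$ and $|z|\ge|z_0|+1$, then $Q(z)=\Pi_1$ for large $\varpi$. Every other $z\in L'$ is within $1-\sin\varphi$ of $L_2$. There the mass on $L_2$ dominates, and $Q(z)\to\Pi_2$ uniformly. So the minimum in \eqref{isolated} can be made arbitrarily close to $1$.

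For uniform sampling, take $\varpi=1$, $\varphi=\pi/3$ and $|z_0|=1/\sqrt3$. Every $z\in L'$ has $|z|\ge2/\sqrt3$. It is thus at distance at least $1$ from the other line, and $Q(z)\in\{\Pi_1,\Pi_2\}$. At $z_0$ we have $t^2=3/4$, and \eqref{cov} becomes
\[
\Sigma(z_0)=\frac{\vartheta(1-\vartheta)}4I+\frac\vartheta3\Pi_1+\frac{(1-\vartheta)^2}4\Pi_2 .
\]
Neither line is invariant under this matrix. So its top eigenvalue is simple, and the minimum in \eqref{isolated} is a positive absolute constant. This proves the claim with $\varpi=1$ when $\gamma$ is large.

By continuity, there are $a,b,b_0\in(0,1)$ with $a^2-b^2>1/\gamma$ and the following properties. If $z',z''\in L_1$ are within $b_0$ of $z_0$ and $-z_0$, then $|z'-z''|>1$ and their projections differ by at most $b$. These two projections differ by at least $a$ from the projection at any point of $L_1\cup L_2$ at distance at least $1$ from both $z'$ and $z''$. All this remains true if each covariance is perturbed by at most $b_0$.

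\emph{Step 2: the curves.} Fix $\theta\in(0,\varphi)$ with
\begin{equation}\label{angle}
4\sin^2\theta\le a^2-b^2-1/\gamma .
\end{equation}
Take smooth simple closed curves $S_1,S_2$ with finitely many crossings, both straight near each crossing. One crossing has angle $\theta$, and the others, at least $N$ in number, have angle $\varphi$. Such curves are obtained by letting $S_2$ zigzag across a straight part of $S_1$. Let $p_2/p_1=\varpi$.

By exchangeability, we may suppose that Step~0 scans the data in the order drawn. Put the origin at a crossing of angle $\varphi$, and consider the first two points drawn in the ball of radius $(|z_0|+2)r$. With probability at least a constant $c>0$, depending only on the choices in Step~1, they lie on $S_1$ within $b_0r$ of $rz_0$ and $-rz_0$. Both then become centers, since neither has an earlier point within distance $r$.

For an infinite sequence of draws, these events are independent across the disjoint balls. On $\Omega$, the relevant points are among the first $n$. Choose $N$ so that $(1-c)^N<0.005$.

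Conditionally on a data point and on the number of its neighbors within $r$, those neighbors are independent draws from the restricted measure. Since $nr/\log n\to\infty$, Hoeffding's inequality and the union bound apply. They show that, with probability tending to one, $\|C_i/r^2-\Sigma(y_i/r)\|\le b_0$ for all centers in fixed neighborhoods of these crossings.

So for large $n$, with probability at least $0.99$, $\Omega$ holds and there is a set $T$ of two centers such that
\begin{equation}\label{trap}
w_{ij}\gtrsim q^{b^2}/m\quad(i,j\in T,\ i\ne j),\qquad w_{ij}\le q^{a^2}\rho_{ij}\quad(i\in T,\ j\notin T).
\end{equation}
For $y_j$ outside the fixed neighborhood, the second bound comes from \eqref{tail} and $\eps\le\eta/C$. We work on this event.

\emph{Step 3: the second eigenvalue.} Lemmas~\ref{lem:count} and~\ref{lem:interp} apply because $\varrho\lesssim r/\eps$. By \eqref{trap}, $\cE(\1_T)\lesssim r\eps^{-2}q^{a^2}$ and $rq^{b^2}/m\lesssim\pi(T)\lesssim r$. The assumption on $\eta$ says that $m\le q^{-1/\gamma}$ and $1/\eps\le q^{-\sin^2\theta}$. Testing with $\1_T$ minus its mean and using \eqref{angle}, we get
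\begin{equation}\label{smalleig}
\lambda\lesssim\eps^{-2}m\,q^{a^2-b^2}\le q^{2\sin^2\theta}.
\end{equation}

\emph{Step 4: the eigenvector is nearly constant on $G$.} The mixed centers are within $O(r)$ of the crossings, so $|M|\lesssim1$ and $\pi(M)\lesssim r$. Let $\bar c$ be the $\pi$-weighted mean of $f$ on $G$. Since $\langle f,1\rangle=0$, we have $|\bar c|\lesssim\sqrt r$. Let $\psi$ be the harmonic extension of the restriction of $f-\bar c$ to $G$, and let $\varsigma=\|\psi\1_G\|_\pi$. We show that $\varsigma=o(\sqrt r)$.

Let $p$ be the crossing of angle $\theta$. Lemma~\ref{lem:glue} gives $(\bar\psi_1(p)-\bar\psi_2(p))^2\lesssim\cE(\psi)/\kappa$. Since $d=1$, \eqref{int1} shows that each $\bar\psi_k$ has oscillation $O(\cE(\psi)^{1/2})$. Apply \eqref{int2} to $\psi-\bar\psi_1(p)$. As $\psi$ has mean zero on $G$, we obtain
\[
\kappa\varsigma^2\lesssim\cE(\psi).
\]
The function $f-\bar c-\psi$ is supported on $M$, where $\psi$ is harmonic. Therefore
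\[
\cE(\psi)=\cE(f,\psi)=\lambda\langle f,\psi\rangle\le\lambda\varsigma^2+\lambda\,\pi(M)^{1/2}\max_M|\psi| .
\]

It remains to bound $\psi$ on $M$. By the maximum principle,
\[
\max_M|\psi|\le\max_{j\in M}\Big|\sum_{i\in G}p_{ji}\psi_i\Big|,\qquad p_{ji}:=w_{ij}\Big/\sum_{i'\in G}w_{i'j}.
\]
Fix $j\in M$, and let $i\in G_k$ maximize $w_{ij}$ over $G$. Some pure center is within $\eps$ of $y_j$, so $W_{ij}\gtrsim q$ and hence $|y_i-y_j|\lesssim\eps/\eta$. There are $\gtrsim m$ centers $i'\in G_k$ within $\eps$ of $y_i$. They satisfy $\|Q_i-Q_{i'}\|\le3\eta$, and so $w_{i'j}\ge e^{-O(1/\eta)}w_{ij}$. Thus $\max_ip_{ji}\le e^{O(1/\eta)}/m$, and Jensen's inequality gives $\max_M|\psi|\le e^{O(1/\eta)}\eps^{-1/2}\varsigma$.

Combining these bounds,
\[
\varsigma\lesssim(\lambda/\kappa)\big(\varsigma+e^{O(1/\eta)}\eps^{-1/2}\sqrt r\,\big).
\]
By \eqref{smalleig}, $(\lambda/\kappa)\,e^{O(1/\eta)}\eps^{-1/2}\le q^{(\sin^2\theta)/2-o(1)}\to0$. Hence $\varsigma=o(\sqrt r)$.

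\emph{Step 5: $K$-means.} Let $e$ be the unit vector in the direction of $(f^1,\bar c)$. Since $f^1\asymp1$, we have $e\to(1,0)$ and
\[
\sum_{i\in G}|R_i-e|^2\lesssim\varsigma^2/r\to0 .
\]
As $\|f\1_G\|_\pi\to0$, some $j\in M$ has $|f_j|\gtrsim r^{-1/2}$, and so $|R_j-e|^2\to2$.

Let $H=\sum_{i\in M}|R_i-e|^2=O(1)$. The centroids $e$ and $R_j$ have unnormalized cost at most $H-1$ for large $n$. Because $|G|\to\infty$, one of the optimal centroids tends to $e$. If both were within $1/(5|M|)$ of $e$, the cost would be at least $H-4/5$. So the other centroid stays away from $e$, and all pure centers receive the same label. The theorem follows from \eqref{nearest}.\qed

\subsubsection{Glued surfaces: proof of Theorem~\ref{thm:high}}

\emph{Step 1: the surfaces.} Let $\bbT=(\R/2\pi\mathbb Z)^d$, with its standard isometric embedding $\iota$ in $\R^{2d}$. We choose a smooth function $h$ on $\bbT$ with zero set $E$, and a probability measure $\mu$ on $E$ with $\mu(B(x,t))\lesssim t^\sigma$.

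In case (a), let $h(x)=\tan\theta\,\sin x_1$ and $\sigma=d-1$, and let $\mu$ be uniform on $E$. In case (b), let $E$ be a self-similar Cantor set of dimension $\sigma$, or a point if $\sigma=0$, with its natural measure. Let $h\ge0$ vanish exactly on $E$, so that $\theta=0$.

For a large integer $N$, define
\[
S_1=\{(\iota(x),0):x\in\bbT\},\qquad S_2=\{(\iota(x),h(Nx)/N):x\in\bbT\}.
\]
The tori meet over $E_N=\{x:Nx\in E\}$, at angle $\theta$ in case (a) and tangentially in case (b). Both parametrizations are bi-Lipschitz uniformly in $N$, and we use them to view $\bar f_1,\bar f_2$ as functions on $\bbT$. In the rest of the proof, \emph{implied constants do not depend on $N$} unless indicated. Only the thresholds for $C$ and $n$ may do so.

We have $\varrho\lesssim q$. In case (b) this is assumed. In case (a), $U_k(4r)$ lies over points within $O(r)$ of $E_N$, which is a union of parallel flat hypersurfaces $\pi/N$ apart. So $\varrho\lesssim r/\eps\le q$ for small $\eps$. Lemmas~\ref{lem:count}--\ref{lem:mixed} therefore hold with constants independent of $N$.

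Let $u_i$ be the first coordinate of $y_i$. By \eqref{tail} and Lemma~\ref{lem:count}, $\cE(u)\lesssim1$ and $\min_c\|u-c\|_\pi\gtrsim1$. Hence $\lambda\lesssim1$. By Lemma~\ref{lem:interp}, $\bar f_1$ and $\bar f_2$ are $O(1)$ in $H^1(\bbT)$.

\emph{Step 2: the eigenvector nearly agrees on the two tori.} For $t\le1$, the sum $\sum_{k\in\mathbb Z^d}|\hat\mu(k)|^2e^{-t|k|^2}$ is a multiple of the integral of the heat kernel against $\mu\otimes\mu$. It is therefore $O(t^{(\sigma-d)/2})$. As $\sigma>d-2$, integrating over $t\in(0,1]$ gives
\[
\sum_{k\ne0}|\hat\mu(k)|^2/|k|^2<\infty .
\]
Let $\mu_N$ be the $(2\pi/N)$-periodic probability measure on $E_N$ whose image under $x\mapsto Nx$ is $\mu$. Its Fourier coefficient at $Nk$ is $\hat\mu(k)$, and the others vanish. Let $\mu'$ be the convolution of $\mu_N$ with the uniform distribution on a ball of radius $\eps$. It is supported on the $\eps$-neighborhood $E'$ of $E_N$, and has density $O_N(\eps^{\sigma-d})$. Convolution does not increase the modulus of Fourier coefficients.

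Put $v=\bar f_1-\bar f_2$. Expanding $|v|$ in a Fourier series and applying the Cauchy--Schwarz inequality, we get
\[
\int_\bbT|v|\lesssim\frac{\|\nabla v\|_2}N+\int|v|\,d\mu'\lesssim\frac1N+O_N\Big(\eps^{\sigma-d}\int_{E'}v^2\Big)^{1/2}.
\]
Lemma~\ref{lem:glue} applies to the two points over any $x\in E'$. Integrating it gives $\int_{E'}v^2\lesssim\eps^2\lambda/\kappa$. In case (a), $\kappa\ge\eps^{(1+o(1))/\gamma}$ and $\sigma-d+2=1$. In case (b), $\kappa=e^{-25}$ and $\sigma-d+2>0$. In both cases $\eps^{\sigma-d+2}/\kappa\to0$, so
\begin{equation}\label{close}
\|\bar f_1-\bar f_2\|_1\lesssim1/N+o(1).
\end{equation}

\emph{Step 3: the clusters are not separated.} Suppose the theorem fails for this model. Then there is a sequence of outcomes in $\Omega$, with $n\to\infty$, along which the misclustered fraction tends to zero. Each center $i$ is the nearest center to at least $c_0nr^d$ points of $S_{k_i}$. So only $o(r^{-d})$ centers are misclustered.

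The row $R_i$ lies on an open half circle, at a position that is monotone in $f_i$. The two groups are separated by a line, which meets the circle at most twice. So there is an interval $I$, possibly unbounded, such that $f_i\in\bar I$ in one group and $f_i\notin\operatorname{int}I$ in the other. The remaining argument treats the tori alike, so we may suppose that the first group corresponds to $S_1$.

Pass to a subsequence along which the endpoints of $I$ converge to $t_-\le t_+$ in $[-\infty,\infty]$. By Rellich's theorem, we may also assume that $\bar f_k\to\Phi_k$ in $L^2$, with $\|\nabla\Phi_k\|_2\lesssim1$. Averaging over $J_1(x)$ gives
\[
\min\{1,\dist(\bar f_1(x),\bar I)\}\lesssim\frac1m\sum_{i\in J_1(x)}\big(|\bar f_1(x)-f_i|+\1_{\{i\text{ misclustered}\}}\big).
\]
The integral of the right side tends to zero, by \eqref{int1} and the count above. The same argument applies to $\bar f_2$ and $\R\setminus\operatorname{int}I$. Hence $t_-\le\Phi_1\le t_+$ and $\Phi_2\notin(t_-,t_+)$ almost everywhere.

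If $t_-=t_+$, then $\Phi_1$ is constant. Otherwise $\Phi_2$ stays on one side of $(t_-,t_+)$, because an $H^1$ function on a connected manifold cannot skip an interval of values. In either case, there is a real number $t$ that lies between $\Phi_1(x)$ and $\Phi_2(x)$ for almost every $x$. By \eqref{close}, $\|\Phi_k-t\|_1\lesssim1/N$ for $k=1,2$. Nash's inequality on the torus,
\[
\|g\|_2\lesssim\|g\|_1^{2/(d+2)}\|\nabla g\|_2^{d/(d+2)}+\|g\|_1,
\]
then gives $\|\Phi_k-t\|_2\lesssim N^{-2/(d+2)}$. But $f$ has unit norm and is orthogonal to the constants. So \eqref{int2} and \eqref{mix2} yield
\[
1\le\|f-t\|_\pi^2\lesssim\eps^2\lambda+\sum_k\|\bar f_k-t\|_2^2\lesssim N^{-4/(d+2)}+o(1).
\]
This is a contradiction when $N$ is large enough.\qed

\end{document}
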